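# ON THE GLOBAL CONVERGENCE OF THE RANDOMLY DAMPED FRIDMAN METHOD FOR GENERIC SYSTEMS OF NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fridman's gradient method is studied with each step multiplied by an independent, uniformly distributed damping factor not exceeding one. The system is assumed to be real analytic and to satisfy a growth condition. At the stationary points of the squared residual that are not solutions, the Hessian is assumed to have simple nonzero eigenvalues. We prove that the best residual tends almost surely to its global minimum, from every nonstationary starting point, if and only if every invariant affine subspace of positive dimension contains a global minimizer. Consequently, for all square real polynomial systems of a given degree $d\ge2$ outside an algebraic hypersurface, the method converges almost surely to a real solution whenever one exists. Under further nondegeneracy conditions, if an equation of small weight $\delta$ creates false minima, the mean time needed to pass from one of them to a neighbourhood of the solutions is $\delta^{-1+o(1)}$ in every fixed dimension.

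**Key words:** nonlinear equations, least squares solution, Fridman method, Polyak stepsize, random damping, global convergence, weighting.

Vaarmann [1] treats global convergence as the test of robustness for methods that solve ill-conditioned nonlinear systems, and discusses damping and weighting as means of achieving it. In the comparison reported there, Fridman's method [2] is often too slow, but it is never recorded as having failed.

The main obstacle to global convergence is a local minimum of the residual that is not a solution. Such minima survive small perturbations of a real system, and they trap descent methods. We show that, for generic systems, random shortening of Fridman's step overcomes this obstacle. No line search, restart or perturbation of the direction is needed, and nothing is assumed about convexity or topological degree. The closest result known to us is Sumi's theorem [3] on the randomly relaxed Newton method for one complex polynomial, where false minima do not occur.

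## METHODS

Let $F:R^n\to R^m$ be real analytic. We seek a solution of $F(x)=0$ or, if there is none, a global minimizer of $T(x)=\frac12\|F(x)\|^2$. Put

$$J=F',\qquad g=J^{\mathrm T}F=\nabla T,\qquad a=\frac{\|F\|^2}{\|g\|^2},\qquad \ell=\frac{\|F\|^2}{\|g\|}.$$

Fix $0<\bar\varepsilon\le1$. The method is

$$x_{k+1}=x_k-\varepsilon_k\,a(x_k)\,g(x_k),\tag{1}$$

where the $\varepsilon_k$ are independent and uniform on $(0,\bar\varepsilon)$. It starts in $X=\{x:g(x)\ne0\}$ and stops if it meets a zero of $F$. The length of a step is $\varepsilon_k\ell(x_k)$. The successor of $x$ is denoted by $x^+$.

The points of $S=\{x:g(x)=0,\ F(x)\ne0\}$ are called *false stationary points*. We use the following conditions.

1° There are $R,K_0>0$ and $\gamma>1/2$ such that, for $\|x\|\ge R$,
$$\langle g(x),x\rangle\ge\gamma\|F(x)\|^2>0,\qquad \|x\|\,\|g(x)\|\le K_0\|F(x)\|^2.$$

2° At every $p\in S$, the eigenvalues $\lambda_1,\dots,\lambda_n$ of $T''(p)$ are nonzero and distinct.

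3° At every $p\in S$, the corresponding unit eigenvectors satisfy $T'''(p)[e_i,e_i,e_j]\ne0$ for $i\ne j$.

Condition 1° implies $T(x)\to\infty$ as $\|x\|\to\infty$. Under 2° the set $S$ is discrete, so (1) almost surely never meets it.

If $\langle g(x),x-y\rangle\ge\gamma\|F(x)\|^2$ for some point $y$, expanding the square gives

$$\|x^+-y\|^2\le\|x-y\|^2-(2\gamma-1)\,\varepsilon\,\ell(x)^2.\tag{2}$$

An affine subspace $p+E$ of positive dimension is called *invariant* if $g(x)\in E$ for all $x\in p+E$. The method cannot leave such a subspace. The letters $c,C$ denote positive constants that may change from line to line.

**1.** We first determine where the damping factors can steer the method. A step $x\mapsto x-\alpha g(x)$ is *admissible* if $0<\alpha<\bar\varepsilon a(x)$. A point is *reachable* from $x_0$ if a finite sequence of admissible steps, with all its points in $X$, leads to it.

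**Lemma 1.** *Let $\lambda_1,\dots,\lambda_s$ be distinct positive numbers. The map*

$$(\alpha_1,\dots,\alpha_s)\mapsto\Big(\prod_{k=1}^s(1-\alpha_k\lambda_i)\Big)_{i=1}^s$$

*vanishes at $\alpha^*=(1/\lambda_1,\dots,1/\lambda_s)$ and has an invertible derivative there. Every vector of $R^s$ has the form $\big(\prod_{k=0}^s(1-\alpha_k\lambda_i)\big)_{i=1}^s$ with $\alpha_0$ arbitrarily large and $(\alpha_1,\dots,\alpha_s)$ arbitrarily close to $\alpha^*$.*

*Proof.* The derivative is diagonal, with entries $-\lambda_i\prod_{k\ne i}(1-\lambda_i/\lambda_k)\ne0$. Hence all small vectors are attained near $\alpha^*$. Given $y$, apply this to the vector with entries $y_i/(1-\alpha_0\lambda_i)$. ∎

**Lemma 2.** *Assume 1° and 2°. Let $K$ be the closure of the set of points reachable from $x_0\in X$. Then $K$ contains a zero of $F$ or an invariant subspace.*

*Proof.* Suppose that $K$ contains no zero. Consider the segment of admissible steps from a reachable point. Before its first zero of $F$, if there is one, only isolated points of the segment lie outside $X$. That part of the segment, with its endpoint, therefore lies in $K$. So the segment contains no zero and lies entirely in $K$. By continuity,

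$$y-\alpha g(y)\in K\qquad\text{for } y\in K\cap X,\quad 0\le\alpha\le\bar\varepsilon a(y).\tag{3}$$

Let $p$ minimize $T$ on $K$. By (3), $g(p)=0$, so $p\in S$. Choose orthonormal coordinates in which $p=0$ and $H=T''(0)$ is diagonal. Since $F(0)\ne0$, relation (3) applies near the origin to all $0\le\alpha\le c\|y\|^{-2}$.

Let $\mathcal C$ be the cone of all limits $v=\lim y_j/t_j$ with $y_j\in K$ and $t_j\downarrow0$. It contains a nonzero vector, because the origin is a limit of points of $K\cap X$. Apply (3) to $y_j$, first with a fixed $\alpha$ and then with $\alpha=1/t_j$. Together with the minimality of $T(0)$, this gives

$$(I-\alpha H)\mathcal C\subset\mathcal C\quad(\alpha>0),\qquad -H\mathcal C\subset K,\qquad \langle Hv,v\rangle\ge0\quad(v\in\mathcal C).\tag{4}$$

A vector $v\in\mathcal C$ has no component along a negative eigenvalue. Otherwise $\prod_{\lambda_i>0}(I-H/\lambda_i)v$ would violate the last relation in (4). Lemma 1 now shows that, together with $v$, the cone contains the span of all $e_i$ with $v_i\ne0$.

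Let $E$ be a maximal coordinate subspace contained in $\mathcal C$. Then $E\ne\{0\}$ and $E=-HE\subset K$. We prove that $E$ is invariant.

Suppose it is not. Let $g_\perp$ be the component of $g$ orthogonal to $E$. By analyticity, the Taylor series of $g_\perp$ on $E$ has a first nonzero homogeneous term $b$, of degree $\nu\ge2$. Thus, for $v\in E$ and $w\in E^\perp$,

$$g_\perp(v+w)=Hw+b(v)+O\big(\|v\|^{\nu+1}+\|v+w\|\,\|w\|\big).$$

Say that a curve $y(t)$, $t\downarrow0$, has *type* $(v,w)$ if its components in $E$ and $E^\perp$ are $tv+o(t)$ and $t^\nu w+o(t^\nu)$. A step whose coefficient tends to $\alpha$ changes the type to

$$\big((I-\alpha H)v,\ \ (I-\alpha H)w-\alpha b(v)\big).\tag{5}$$

By (3), such a step keeps the curve in $K$ for small $t$.

Choose $v_0\in E$ with $b(v_0)\ne0$ and with all its coordinates in $E$ nonzero. One step from $tv_0$ with a small fixed coefficient gives a curve in $K$ of type $(v_1,w_1)$. Here $w_1\ne0$, and all coordinates of $v_1$ in $E$ are nonzero. Since $E\subset K$, the curve $tv_1$, of type $(v_1,0)$, also lies in $K$.

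Apply to both curves the steps with coefficients $\alpha^*=(1/\lambda_i)_{e_i\in E}$. Both resulting types have first entry zero. By (5), their second entries differ by

$$\prod_{e_i\in E}(I-H/\lambda_i)\,w_1,$$

which is nonzero because the eigenvalues are distinct. Hence one of the two curves is carried to a type $(0,w^*)$ with $w^*\ne0$.

For this curve, let $t\Psi(t,\alpha)$ be the $E$-component of the endpoint when the list of coefficients is $\alpha$. The map $\Psi$ is analytic near $(0,\alpha^*)$, and $\Psi(0,\alpha)=\prod_k(I-\alpha_kH)v_1$. Lemma 1 and the implicit function theorem give $\alpha(t)\to\alpha^*$ with $\Psi(t,\alpha(t))=t^{\nu-1}v_1$. The endpoint is then

$$t^\nu\big(v_1+w^*+o(1)\big)\in K.$$

Thus $v_1+w^*\in\mathcal C$, and $\mathcal C$ contains a coordinate subspace larger than $E$. This contradicts the choice of $E$. ∎

The passage from reachability to probability uses two standard arguments (cf. [4]).

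**Lemma 3.** *(i) Let an iteration $y^+=G(y,\varepsilon)$ be continuous on $\Omega\times(0,\bar\varepsilon)$, with $\Omega$ open. Suppose that from each point of a compact set $Q\subset\Omega$ a finite path in $\Omega$ leads to an open set $O\subset\Omega$. Then there are $N$, $\pi_0>0$ and a compact $O'\subset O$ such that the random iteration, started anywhere in $Q$, enters $O'$ within $N$ steps with probability at least $\pi_0$. If $G_\delta\to G$ locally uniformly, the same holds for $G_\delta$, uniformly for small $\delta$.*

*(ii) Let $\tau$ be the entrance time of a Markov chain into a set $U$. Suppose that $V\ge0$ and*

$$\mathbb E\,V(x^+)\le qV(x)+C_0\qquad(x\notin U),\qquad 0<q<1.\tag{6}$$

*Put $M=(C_0+1)/(1-q)$. If $\mathbb P(\tau\le N)\ge\pi_0$ from every point with $V\le M$, then*

$$\mathbb E\,\tau\le V(x_0)+(N+M)/\pi_0.$$

*Proof.* (i) A given path still ends in a compact subset of $O$ after small changes of its starting point, its damping factors and the map. Cover $Q$ by finitely many of the resulting neighbourhoods.

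(ii) Stop the chain in $U$ and put $V=0$ there. While $V>M$, each step lowers its conditional mean by at least one. So the mean time needed to reach $\{V\le M\}$ is at most the initial value of $V$. From that set, $\mathbb E\,V(x_k)\le M$ for all $k$. A trial of $N$ steps followed by a return to the set therefore has conditional mean duration at most $N+M$. Each trial succeeds with conditional probability at least $\pi_0$. ∎

**Theorem 1.** *Let $F$ be real analytic and satisfy 1° and 2°. Put $\mu=\min\|F\|$. The following statements are equivalent:*

*(a) every invariant subspace contains a global minimizer of $\|F\|$;*

*(b) for every $x_0\in X$, almost surely $\inf_k\|F(x_k)\|=\mu$;*

*(c) for every $x_0\in X$ and $\eta>0$, the first index with $\|F(x_k)\|<\mu+\eta$ has finite mean.*

*They hold, in particular, under 3°.*

*Suppose that they hold, that $\mu=0$, and that $J$ has rank $n$ at every zero. Then, from every $x_0\in X$, the sequence (1) converges almost surely to a zero $x^*$. After a random index of finite mean,*

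$$\|x_{k+1}-x^*\|^2\le\Big(1-\frac{\varepsilon_k}{8\kappa^2}\Big)\|x_k-x^*\|^2,\qquad \kappa=\operatorname{cond}_2J(x^*).\tag{7}$$

*Proof.* Clearly (c) implies (b). On an invariant subspace without a global minimizer, $\|F\|$ is bounded away from $\mu$. Such a subspace contains a point of $X$, because it has no zeros and $S$ is discrete. Hence (b) implies (a).

Assume (a), and put $U=\{\|F\|<\mu+\eta\}$. The stationary points outside $U$ form a compact discrete set, so there are finitely many. Summing over them, define

$$V(x)=1+\|x\|^{1/4}+\sum_p\Big(\frac{\sigma_p}{\|x-p\|}\Big)^{1/2},\qquad \sigma_p=\|F(p)\|.\tag{8}$$

Near each such $p$, the length $\ell(x)$ is comparable to $\|x-p\|^{-1}$. Consequently, for $x\in X\setminus U$,

$$\max\{\ell(x),\|x-p\|\}\ge c\sigma_p,\qquad\quad \ell(x)\le CV(x)^2\ \text{ if }\|x\|\le R.\tag{9}$$

The point $x^+$ is uniform on a segment of length $\bar\varepsilon\ell(x)$ issuing from $x$. Therefore

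$$\mathbb E\,\|x^+-p\|^{-1/2}\le C\max\{\ell(x),\|x-p\|\}^{-1/2}.$$

This is immediate if $\ell(x)\le\|x-p\|/2$, and follows by integration along the segment otherwise. By (9), the sum in (8) has bounded mean at $x^+$.

If $\|x\|\ge R$, then $\ell(x)\ge\|x\|/K_0$, and (2) gives $\mathbb E\|x^+\|^{1/4}\le q\|x\|^{1/4}$ with a fixed $q\in(0,1)$. If $\|x\|\le R$, then (9) gives

$$\|x^+\|^{1/4}\le C+CV(x)^{1/2}\le qV(x)+C.$$

This proves (6).

The set $\{V\le M\}\setminus U$ is a compact subset of $X$. By Lemma 2 and (a), a point of $U$ is reachable from each of its points. Lemma 3 now gives (c).

Next assume 3°, and let an invariant subspace with direction space $E$ contain no zero. At a minimizer $p$ of $T$ on it, $g(p)\in E\cap E^\perp$, so $p\in S$. Differentiating the inclusion $g(p+E)\subset E$ once shows that $E$ is spanned by eigenvectors of $T''(p)$. Differentiating twice gives $T'''(p)[e_i,e_i,e_j]=0$ for $e_i\in E$ and $e_j\notin E$. Hence $E=R^n$, and (a) follows.

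Finally, near a zero $x^*$ at which $J$ has rank $n$,

$$\langle g,x-x^*\rangle\ge\tfrac34\|F\|^2,\qquad \ell\ge\frac{\|F\|}{\|J\|}\ge\frac{\|x-x^*\|}{2\kappa}.$$

So (2) gives (7) in a ball around $x^*$, and the method stays in that ball. There are finitely many zeros, and their balls cover $\{\|F\|<\eta\}$ for small $\eta$. The last assertion follows from (c). ∎

**Remark 1.** If 1°–3° hold and $F$ has no zero, the only invariant subspace is $R^n$. The proof then works with any open ball as $U$, so the iterates are almost surely dense in $R^n$. For an inconsistent system one must therefore retain the best iterate.

**2.** Conditions 2° and 3° hold for generic polynomial systems. For a given system they can be obtained by a weight that is chosen once.

**Theorem 2.** *(i) Let $m\ge n$ and $d\ge2$, and let $\mathcal P$ be the space of polynomial maps $R^n\to R^m$ of degree at most $d$. Every $F\in\mathcal P$ outside a proper algebraic subset satisfies 1°–3°, and its Jacobian has rank $n$ at every real zero. For such $F$ and every $x_0\in X$, the best residual of (1) tends almost surely to $\min\|F\|$. If $F$ has a real zero, the iterates converge almost surely to one.*

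*(ii) Let $F$ be any real analytic map satisfying 1°. For almost every polynomial $P$ of degree at most three, the weighted system*

$$F_P(x)=\exp\Big(\frac{P(x)}{(1+\|x\|^2)^2}\Big)F(x)$$

*satisfies 1°–3°. It has the same zeros as $F$, and at each zero its Jacobian is a positive multiple of $J$.*

*Proof.* For a symmetric matrix $H$ with eigenvalues $\lambda_i$ and a symmetric trilinear form $\Theta$, put $Q_i=\prod_{k\ne i}(H-\lambda_kI)$ and

$$\Delta(H,\Theta)=\det H\ \prod_{i<j}(\lambda_i-\lambda_j)^2\ \prod_{i\ne j}\big\|\Theta[Q_i\,\cdot,Q_i\,\cdot,Q_j\,\cdot]\big\|^2,$$

with the Frobenius norm. This expression is symmetric in the eigenvalues, so it is a polynomial in the entries of $H$ and $\Theta$. For distinct eigenvalues, $Q_i$ is a nonzero multiple of $e_ie_i^{\mathrm T}$. Thus 2° and 3° hold at $p$ exactly when $\Delta(T''(p),T'''(p))\ne0$.

(i) A semialgebraic subset of $\mathcal P$ of dimension less than $\dim\mathcal P$ lies in a proper algebraic subset [5]. We exclude three such sets.

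First exclude the systems whose terms of degree $d$ have a common zero on the unit sphere. They have codimension at least $m-(n-1)\ge1$. For the remaining systems, $\|F\|\asymp\|x\|^d$ at infinity, and Euler's identity gives $\langle g,x\rangle=(d+o(1))\|F\|^2$. Hence 1° holds.

Next, a zero at a prescribed point with $\operatorname{rank}J<n$ is a condition of codimension at least $m+1$. Letting the point vary leaves positive codimension.

Finally, fix $p\in R^n$ and $0\ne y\in R^m$. The equations $F(p)=y$ and $J(p)^{\mathrm T}y=0$ define an affine subspace of $\mathcal P$ of codimension $m+n$. We claim that $\Delta$ does not vanish identically on it. After a translation, an orthogonal transformation and a scaling, we may take $p=0$ and $y=(1,0,\dots,0)$. Let $s$ be the sum of the variables, let $h$ be a quadratic form, and put

$$F=(1+h,\ s+s^2,\ 0,\dots,0).$$

Then $T=\frac12+h+\frac12s^2+s^3+O(\|x\|^4)$. Choosing $h$ so that $T''(0)=\operatorname{diag}(1,\dots,n)$ gives $\Delta\ne0$. For $n=1$ the second component can be omitted. So the extra equation $\Delta=0$ raises the codimension to at least $m+n+1$. Letting $(p,y)$ vary again leaves positive codimension. The convergence statements follow from Theorem 1.

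(ii) The weight changes $g/\|F\|^2=\nabla\log\|F\|$ by $O(\|x\|^{-2})$, so 1° is preserved. Moreover,

$$\log T_P=\log T+\frac{2P}{(1+\|x\|^2)^2}.$$

Where $F(x)\ne0$, the polynomial $P$ is therefore a smooth function of $x$ and of the third-order Taylor polynomial of $T_P$ at $x$. The Taylor polynomials with zero gradient and $\Delta=0$ form a finite union of manifolds of codimension at least $n+1$. Hence the exceptional $P$ lie in finitely many smooth images of manifolds whose dimension is smaller than that of the space of all $P$. They form a null set. ∎

**Remark 2.** Condition 1° can be arranged for every polynomial system of degree at most $d$, if its zeros are sought in a ball $\|x\|\le\rho$. Add one unknown $s$ and the equation $(\|x\|^2+s^2)^d=\rho^{2d}$. Full column rank is preserved at the zeros inside the ball.

**Remark 3.** By Fubini's theorem, almost every fixed sequence $\{\varepsilon_k\}$ has the following property simultaneously for all $n$ and $d\ge2$: the method converges to a zero for almost every starting point and almost every square system that has a real zero.

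**3.** We now estimate the cost of bad scaling. Append to $F$ an equation of small weight:

$$F_\delta=(F,\ \delta\psi).\tag{10}$$

A zero of $F$ at which $\psi\ne0$ becomes a false minimum with residual of order $\delta$. The iterates typically stay at a distance of order $\delta$ from it. To make a step of order one they must come within $O(\delta^2)$. A comparison of volumes would suggest a waiting time of order $\delta^{-n}$. The true exponent is one, because of the following property of the motion along an eigenvector.

**Lemma 4.** *Let $t_1,\dots,t_s$ be distinct positive numbers different from one. Put*

$$v_{k+1}=v_k-\varepsilon_k\Big(v_k+\frac1{v_k}\Big),\qquad D_i=\prod_{k<N}\big(1-t_i\varepsilon_k(1+v_k^{-2})\big).$$

*For every $v_0\ne0$ and $\eta>0$ there are $N$ and $L\ge2$ such that, with probability greater than $L^{-\eta}$,*

$$1<|v_N|<2,\qquad |D_i|<1/L\ \text{ if }t_i<1,\qquad |D_i|>L\ \text{ if }t_i>1.\tag{11}$$

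*Proof.* Let $B_\theta(v)=(1-\theta)v-\theta/v$. For $0<\theta\le1$ this rational map preserves the upper half-plane and its boundary, and fixes the imaginary unit. It therefore preserves the harmonic measure at that point, which is the standard Cauchy law. This is the classical property of Boole's transformations [6].

The Cauchy law is thus stationary for $\{v_k\}$, and it is also ergodic. Indeed, the probability of moving into a given set is continuous in $v\ne0$. An invariant set is consequently a union of half-lines up to a null set, and the chain can pass from each half-line to the other.

Let $\pi(v,v')$ be the stationary density of two consecutive states. The logarithm of the modulus of a factor of $D_i$ is

$$Y_i=\log|B_{t_i\varepsilon}(v)|-\log|v|=\log|(1-t_i)v+t_iv'|-\log|v|.$$

Under the Cauchy law, $\log|v|$ has mean zero. For $\theta>1$ we have $1/|v|\le|B_\theta(v)|\le\theta(|v|+1/|v|)$. Hence $Y_i$ is integrable, with mean zero if $t_i<1$ and nonnegative mean if $t_i>1$.

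Choose a small open square on which $\pi$ is bounded below and the $Y_i$ are smooth. The functions

$$\partial_v\partial_{v'}Y_i=-\frac{t_i(1-t_i)}{((1-t_i)v+t_iv')^2}$$

have distinct poles, so they are linearly independent on the square. There is therefore a smooth $\varphi$, compactly supported in the square, such that

$$\iint\varphi\,\partial_v\partial_{v'}Y_i=\operatorname{sign}(t_i-1)\qquad\text{for all }i.$$

For small $\beta>0$, put $\tilde\pi=\pi+\beta\,\partial_v\partial_{v'}\varphi$. This density is equivalent to $\pi$ and has the same marginals, so it defines another ergodic chain. Under $\tilde\pi$, the mean of $Y_i$ is $-\beta$ if $t_i<1$ and at least $\beta$ if $t_i>1$. The mean of $\log(\tilde\pi/\pi)$ is at most $C\beta^2$.

The ergodic theorem applies to the new chain started at $v_0$, because $v_1$ has a density. Put $L=e^{\beta N/2}$. For arbitrarily large $N$, the new chain has probability at least $c$ of satisfying (11) while its likelihood ratio with respect to the original chain is at most $e^{(C+1)\beta^2N}$. The original probability of (11) is then at least $c\,e^{-(C+1)\beta^2N}$. Take $(C+1)\beta<\eta/2$ and $N$ large. ∎

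**Theorem 3.** *Let $F$ be real analytic and satisfy 1°. Let the requirements of 2° and 3° hold at all stationary points of $T$, including the zeros of $F$. Let $\psi$ be real analytic, with*

$$|\psi(x)|+\|x\|\,\|\nabla\psi(x)\|\le C(1+\|F(x)\|).$$

*Suppose that $F$ and $\psi$ have a common zero. Let $U$ be an open neighbourhood of all their common zeros whose closure contains no other zero of $F$. Denote by $\tau_\delta$ the entrance time into $U$ of method (1) applied to (10).*

*Then, for every $x_0\in X$ and $\eta>0$,*

$$\mathbb E\,\tau_\delta\le\delta^{-1-\eta}\qquad\text{for all sufficiently small }\delta>0.$$

*If $x_0\in X$ is sufficiently close to a zero of $F$ at which $\psi\ne0$, then also $\mathbb E\,\tau_\delta\ge c/\delta$ for small $\delta$.*

*Proof.* All constants below are independent of small $\delta$. Call a zero of $F$ *lost* if $\psi$ does not vanish there.

*The lower bound.* Condition 1° holds uniformly for $F_\delta$. Each of the finitely many stationary points $p$ of $T$ continues to a stationary point $p_\delta=p+O(\delta^2)$ of $\frac12\|F_\delta\|^2$, and there are no others. Suppose that $p$ is not a common zero, and put $\sigma=\|F_\delta(p_\delta)\|$ and $z=x-p_\delta$. For a small fixed $r$, Taylor's formula gives

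$$\ell(x)\asymp\|z\|+\frac{\sigma^2}{\|z\|}\qquad(0<\|z\|\le r).\tag{12}$$

At a lost zero, $\sigma\asymp\delta$ and the Hessian is positive definite. For a large fixed $R_0$, inequality (2) with $\gamma=3/4$ then gives

$$\|z^+\|^2\le(1-c\varepsilon)\|z\|^2\qquad(R_0\sigma\le\|z\|\le r).\tag{13}$$

Take $r$ so small that the ball $\|z\|\le r$ misses $U$. By (12) and (13), the method can leave this ball only from the set $\|z\|\le C\sigma^2$. Since $\ell\ge c\sigma$ in the ball, each step enters that set with probability at most $C\sigma$. Thus $\mathbb P(\tau_\delta\le k)\le Ck\delta$, which proves the lower bound.

*Reduction of the upper bound.* Define $V$ by (8), summing over the points $p_\delta$ other than the common zeros. By (12), relations (9), and hence (6), hold uniformly in $\delta$. Since $\eta$ is arbitrary, Lemma 3(ii) reduces the theorem to the estimate

$$\mathbb P\big(\tau_\delta\le C\log(1/\delta)\big)\ge c\,\delta^{1+2n\eta}\qquad\text{from }\{V\le M\}.\tag{14}$$

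Outside $U$ and the balls around the lost zeros, $\{V\le M\}$ lies in a fixed compact subset of $X$. Apply Lemma 2, statement (a) of Theorem 1 and Lemma 3(i) to $F$. With probability at least $c$, a bounded number of steps leads from this compact set into $U$, or into one of those balls at a distance at least $c$ from its centre.

By (13), the method then enters $\|z\|\le R_0\sigma$ within $C\log(1/\delta)$ steps with probability at least $1/2$. Conditionally on entrance at a given step, the new point is uniform on a segment that begins on the bounding sphere. So it has $\|z\|\ge R_0\sigma/2$ with probability at least $1/3$. Since $V\le M$ implies $\|z\|\ge\sigma/M^2$, it suffices to prove (14) from a shell $c\sigma\le\|z\|\le R_0\sigma$ around a lost zero $p$.

*Approaching an axis.* Let $0<\lambda_1<\dots<\lambda_n$ be the eigenvalues of $T''(p)$. Write $z=\sigma u$ in an orthonormal eigenbasis of the Hessian at $p_\delta$, whose eigenvalues are $\lambda_i^\delta\to\lambda_i$. On compact subsets of $\{u\ne0\}$, the method takes the form

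$$u_i^+=(1-\alpha\lambda_i^\delta)u_i+O(\sigma),\qquad \alpha=\varepsilon\Big(\frac{1+\langle\Lambda u,u\rangle}{\|\Lambda u\|^2}+o(1)\Big),\tag{15}$$

where $\Lambda=\operatorname{diag}(\lambda_i)$. In the limit $\delta=0$, the variable $v=\sqrt{\lambda_j}\,u_j$ on the $j$-th axis follows the chain of Lemma 4. The transverse multipliers are the $D_i$ of that lemma, with $t_i=\lambda_i/\lambda_j$.

Call $u$ a *$j$-state* if $1\le\sqrt{\lambda_j}|u_j|\le2$ and $|u_i|\le\rho$ for $i\ne j$. The event (11) is an open set of lists of damping factors. For each $v_0$ with $1\le|v_0|\le2$, choose a compact subset of it with probability at least $L^{-\eta}$. The same lists work for starting values near $v_0$, and finitely many such neighbourhoods suffice.

For a small fixed $\rho<1$, formula (15) now yields the following. From any $j$-state, with probability at least $L^{-\eta}$, a block of boundedly many steps leads to a point $\hat u$ with $\|\hat u\|\le C_1$, $1\le\sqrt{\lambda_j}|\hat u_j|\le2$ and

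$$|\hat u_i|\le\frac{|u_i|}{L}+C_1\sigma\quad(i<j),\qquad |\hat u_i|\ge L|u_i|-C_1\sigma\quad(i>j).\tag{16}$$

Here $L\ge2$ takes finitely many values.

In the limiting iteration, every point with $u_j\ne0$ can be steered to the interior of the set of $j$-states. First, repeated steps with $\alpha=\bar\varepsilon/(2\lambda_n)$, which are always admissible, bring it close to the origin. There the steps $\alpha=1/\lambda_i$, $i\ne j$, are admissible and put it on the $j$-th axis. One long step then gives $|v|=3/2$. By Lemma 3(i), some $j$-state is reached from the shell in boundedly many steps with probability at least $c$.

Starting from a $j$-state, repeat the blocks (16) until the product of their factors $L$ reaches $1/\sigma$, or until $|u_i|>\rho$ for some $i>j$. The coordinates with $i<j$ remain at most $\rho$. Such a run takes $O(\log(1/\sigma))$ steps, and all its blocks succeed with probability at least $c\sigma^\eta$.

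If a higher coordinate has exceeded $\rho$, the steering just described leads to a state of higher index with probability at least $c$. Otherwise, we use the following consequences of (16):

$$|\hat u_i|-2C_1\sigma\le\frac{|u_i|-2C_1\sigma}{L}\quad(i<j),\qquad |\hat u_i|-C_1\sigma\ge L\big(|u_i|-C_1\sigma\big)\quad(i>j).$$

The first shows that all lower coordinates are now at most $(2C_1+1)\sigma$. If a higher coordinate exceeds this bound, the second shows that one more run drives some higher coordinate above $\rho$.

The index can increase at most $n-1$ times. After at most $2n$ runs, and with probability at least $c\sigma^{2n\eta}$, we therefore reach a $j$-state with $|u_i|\le C\sigma$ for all $i\ne j$.

*Aiming the long step.* Put $w_i=u_i/\sigma$ for $i\ne j$. In the variables $(u_j,w)$, with $u_j\ne0$, the iteration converges locally uniformly to

$$u_j^+=(1-\alpha\lambda_j)u_j,\qquad w_i^+=(1-\alpha\lambda_i)w_i-\alpha b_iu_j^2.\tag{17}$$

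Here $b_i=\frac12T'''(p)[e_j,e_j,e_i]\ne0$ and $\alpha=\varepsilon(1+\lambda_ju_j^2)/(\lambda_ju_j)^2$.

We claim that (17) can be steered arbitrarily close to any point $(0,w^*)$. First make $u_j$ small by short steps. Then take a short step $\alpha$, followed formally by the step $1/\lambda_j$. This gives $u_j=0$. Each resulting $w_i$ is a quadratic polynomial in $\alpha$ with nonzero leading coefficient, so $\alpha$ can be chosen to make all of them nonzero. On $u_j=0$ the system is linear, and Lemma 1 supplies further coefficients, all different from $1/\lambda_j$, that lead to $w^*$. Finally, change the coefficient $1/\lambda_j$ slightly. The later values of $u_j$ become nonzero, but are so small that all later steps are admissible. This proves the claim.

Choose $y\in U$, and define $\zeta$ in the eigenbasis by

$$-\frac{\bar\varepsilon}{2}\,\frac{\Lambda\zeta}{\|\Lambda\zeta\|^2}=y-p.$$

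Put $w_i^*=\zeta_i/(1-\lambda_i/\lambda_j)$. By the claim and Lemma 3(i), with probability at least $c$ we reach, in boundedly many steps, a prescribed small neighbourhood of $(0,w^*)$, with $|u_j|$ bounded below independently of $\delta$.

At the next step, an interval of damping factors of length at least $c\sigma$ makes $u_j^+/\sigma$ close to $\zeta_j$. On this interval $\alpha=1/\lambda_j+o(1)$, so by (17) the whole vector $u^+/\sigma$ is close to $\zeta$.

At the point so obtained, $g/\sigma^2$ is close to $\Lambda\zeta$ and $\|F_\delta\|^2/\sigma^2$ is close to one. One more step, with $\varepsilon$ in a fixed neighbourhood of $\bar\varepsilon/2$, enters $U$. Multiplying the probabilities gives (14). ∎

## MOTIVATION OF METHODS

The undamped form of (1) projects $x_k$ onto the hyperplane obtained by linearizing the single equation $\|F(x)\|=0$. Its classical theory is semilocal [2, 7]. In optimization the same rule is Polyak's stepsize [8], for which tight bounds on convex problems are given in [9]. Near a false minimum it acts as a Polyak step with an underestimated optimal value, and such steps can fail to converge [10].

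Here that instability is useful. The admissible steps become arbitrarily long near a false stationary point. Lemma 2 shows that scalar damping also controls their direction, up to confinement in an affine subspace. Random relaxation of steepest descent was proposed by Raydan and Svaiter [11] for convex quadratics, in order to disturb the two-step oscillation analysed in [12]. The removal of an eigencomponent by the step $1/\lambda_i$ is the familiar device of Richardson iteration.

Smale [13] asked for iterations that converge for almost every polynomial and starting point. McMullen [14] proved that no complex rational iteration does so in degree four or more. Shub and Smale [15] obtained such iterations for complex systems by allowing conjugation. Sumi [3] showed that a random complex relaxation factor suffices for Newton's method in one variable. These results concern complex zeros.

For real systems, global Newton and homotopy methods [16, 17] rely on boundary or degree conditions that force a solution to exist. Theorem 2(i) needs no such condition, and it applies however many false minima there are. Almost sure global convergence can also be obtained by restarts or random search [18], where the ability to sample the whole space is built into the algorithm. In (1), the only random quantity is a bounded positive factor along a prescribed direction. The idea that a target value can make higher minima unstable also underlies Griewank's generalized descent [19].

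## ASPECTS OF NUMERICAL REALIZATION

A step of (1) requires one value of $F$, one product $J^{\mathrm T}F$ and one random number. No linear system is solved. The weight in Theorem 2(ii) only adds a known vector to $g/\|F\|^2$.

The results have the following limits. The constants in the global phase are not explicit, and no bound polynomial in $n$ is claimed. If $J$ is rank deficient at a zero, Theorem 1 gives arbitrarily small residuals in finite mean time, but not convergence of the whole sequence. Theorem 3 treats the bad scaling (10) and does not cover a Jacobian that degenerates with $\delta$. All statements assume exact arithmetic.

## EXAMPLES

**1. A constant damping factor is insufficient.** Fix $0<\varepsilon\le1$. Hermite interpolation gives a polynomial $\phi$ of degree at most seven with

$$\phi(\pm1)=1,\quad \phi'(\pm1)=\pm\frac\varepsilon2,\quad \phi''(\pm1)=\frac{\varepsilon(\varepsilon-1)}4,\quad \phi(2)=0,\quad \phi'(2)=1.$$

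For $x=(s,y)\in R\times R^{n-1}$, put $F(x)=(\phi(s),\frac12\sqrt\varepsilon\,y)$. This system has a regular zero at $(2,0)$. The map (1) with factor $\varepsilon$ exchanges $(1,0)$ and $(-1,0)$, and its derivative vanishes at both points.

Small balls around these points are therefore mapped strictly into each other. This persists for nearby systems and for all damping factors close to $\varepsilon$. Thus Theorem 2(i) fails on an open set of systems if the factor is constant, or varies in a sufficiently short interval around $\varepsilon$.

**2. Newton's direction cannot replace Fridman's in Theorem 1.** The system

$$F(s,t)=(1+s^2-2t^2,\ \ t^2-t)$$

has the regular zeros $(\pm1,1)$. A damped Newton step with $0<\varepsilon\le1$, when defined, gives

$$t^+=(1-\varepsilon)t+\frac{\varepsilon t^2}{2t-1}.$$

It never leaves the half-plane $t<1/2$, so no choice of damping factors leads from there to a zero. This failure persists under every invertible scaling $x=D\bar x$. It also applies to Măruşter's two-step method [20], which in two variables coincides with Newton's method when its two directions are independent.

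For almost every $D$, however, Theorem 1 gives convergence of (1) from every nonstationary point. Condition 1° holds because the quadratic terms have no common nontrivial real zero. The false stationary points are given by $s=0$ and $t(10t^2-3t-3)=0$. They are nondegenerate, so 2° holds for almost every $D$.

An invariant line without a zero must pass through one of these points $p$, and the differentials of $T$ along it must be proportional. Its direction $e$ then satisfies $dT_2(e)\wedge dT_4(e)=0$, where $T_2$ and $T_4$ are the quadratic and quartic terms of $T$ at $p$. The form $T_2$ is diagonal, and $2T_4=s^4-4s^2t^2+5t^4$ is not proportional to $T_2^2$. Hence there are only finitely many candidate directions. For almost every $D$, none is an eigenvector of $DD^{\mathrm T}T''(p)$, as invariance would require. So (a) holds.

For $D=I$, the line $s=0$ is invariant and contains no zero. This is an instance of the obstruction which, under 1° and 2°, is the only one.
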